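# Exact Risk Exponents for Support Estimation from Censored Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized weighted Chebyshev (RWC) estimator of Chien and Milenkovic estimates the support size of a distribution with minimum mass $1/k$ without distinguishing between counts above $L=\lfloor c\log k\rfloor$. We ask how well any estimator can do with this information. For $k/\log k\ll n\ll k\log k$ samples, we show that the minmax risk is $\exp(-(\kappa(c)+o(1))\sqrt{n\log k/k})$ and that RWC attains it. The exponent has a phase transition: it equals $4\sqrt{2c}$ up to $c=1/\log 9$, and beyond that point it is given explicitly by elliptic functions. It increases strictly to $4$, with $4-\kappa(c)\sim16e^{-2-2\pi\sqrt c}$, so no logarithmic cutoff is lossless. At the recommended value $c=0.558$ the exponent is $3.918$, compared with $3.16$ for the Wu–Yang estimator. We also prove that the data-dependent variant RWC-S adapts optimally to supports polynomially smaller than $k$.

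## I. Introduction

Estimating the number of distinct symbols in a population from a small sample is a basic task in ecology, linguistics and database analysis. Many estimators for it stop counting early. They record how many symbols were seen once, twice, and so on up to a cutoff $L$, and pool all symbols seen more often. Saturating counters impose the same restriction on the data itself. A cutoff of order $\log k$ is known to preserve the order of the sample complexity. We determine exactly what such a cutoff costs in the risk exponent, and which estimator makes the best use of it.

### A. Prior Work

Valiant and Valiant [3] showed that order $k/\log k$ samples are necessary and sufficient for constant accuracy. For $k/\log k\ll n\ll k\log k$, Wu and Yang [2] proved that the normalized squared risk is $\exp(-\Theta(\sqrt{n\log k/k}))$. Their bounds place the constant between $3.16$ and $7.69$ (see Remark 2.1). To our knowledge these are the best published constants.

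Chien and Milenkovic [1] kept the cutoff of [2], but chose the coefficients by a program that retains the Poisson weight in the bias and treats the variance as a regularizer. They proved that their risk bound is no worse than that of [2] and reported gains in simulations. They did not determine the exponent, and they noted that a better bound need not mean a better risk. The method was extended to noisy samples in [5].

Hao and Orlitsky [6] obtained order-optimal estimators from truncated profiles. Recent work treats optimized linear estimators for unseen species [9] and the optimal order for support size testing [10]. None of these results gives the dependence of the risk exponent on the cutoff.

We use several known ideas. The duality between linear estimators and two-prior lower bounds comes from [4], [2], [7]. Bessel functions and Laguerre polynomials have been used to analyze species estimators in [8], [7]. We rely on weighted potential theory [11], [12]; piecewise linear external fields appear, for another purpose, in [13].

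### B. Our contributions

*The exact exponent for every logarithmic cutoff:* We compute the minmax exponent $\kappa(c)$ over all estimators, linear or not, that see censored counts, and we show that RWC attains it. Its actual worst-case risk therefore has a strictly better exponent than the one obtained in [2].

*A reduction to a single weight:* A Hankel transform merges the bias and variance terms into one weighted polynomial problem, whose equilibrium measure we find explicitly. The regularizer starts to affect the exponent when the support of this measure splits into two intervals, at $c=1/\log9$.

*A guarantee for RWC-S:* This estimator takes its regularization parameter from the sample to which it is then applied. We account for that dependence and prove matching upper and lower bounds.

Section II defines the problem. Section III states the results, and Section IV evaluates the exponent numerically. The longer proofs are in the Appendices.

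## II. Problem formulation and censored estimators

Let $D_k$ be the set of discrete distributions whose nonzero masses are at least $1/k$, and let $S$ be the support size of $P\in D_k$. We draw exactly $n$ independent samples and write $N_i$ for the count of symbol $i$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mu=n/k$.

An estimator is *$L$-censored* if it is a function of $(\min\{N_i,L+1\})_i$. For $m\le k$, define
$$R_L^*(k,n;m)=\inf_{\hat S\ L\text{-censored}}\ \sup_{P\in D_k,\ S\le m}\mathbb E\Big(\frac{\hat S-S}{m}\Big)^2 .$$
We write $R_L^*(k,n)$ when $m=k$, and $R^*(k,n)$ for the corresponding risk without censoring.

For $u=(u_0,\dots,u_L)\in\mathbb R^{L+1}$, put $u_j=0$ for $j>L$ and set
$$\mathrm{poi}(\lambda,j)=\frac{e^{-\lambda}\lambda^j}{j!},\qquad f_u(\lambda)=\sum_ju_j\,\mathrm{poi}(\lambda,j),\qquad v_u(\lambda)=\sum_ju_j^2\,\mathrm{poi}(\lambda,j).$$
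The polynomial class estimators of [1] are $\hat S_u=\sum_i(1+u_{N_i})$ with $u_0=-1$; in the notation used there, $u_j=a_jj!$. They are $L$-censored, and $\hat S_u-S=\sum_{i:p_i>0}u_{N_i}$. Consider the program
$$t(m)=\min_{u:\,u_0=-1}\ \sup_{\lambda\ge\mu}\Big\{\frac{v_u(\lambda)}m+f_u(\lambda)^2\Big\}.\tag{1}$$
The *RWC estimator* uses the minimizer for $m=k$. The *RWC-S estimator* uses the minimizer for $m=\hat S_{\rm c}$, the number of distinct observed symbols. In [1] the supremum is over $[\mu,n]$. By Theorem 3.1 this is the same program once $n\ge\mu+2L$.

**Remark 2.1.** Theorem 1 of [2], quoted in [1], displays the constants $1.579$ and $3.844$. The proofs there give these constants for $\sqrt{R^*}$. For the squared risk, Proposition 3 of [2] gives $2\sqrt{2.494}\approx3.16$, and Proposition 1 gives $2\sqrt2e\approx7.69$. All exponents below refer to the squared risk.

## III. Estimator analysis

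Let $\mathcal L_j$ be the Laguerre polynomials. They are orthonormal for $e^{-s}ds$ and satisfy $|\mathcal L_j(s)|\le e^{s/2}$ for $s\ge0$. The Hankel transform
$$(\mathcal H\phi)(\lambda)=\int_0^\infty J_0(2\sqrt{\lambda s})\,\phi(s)\,ds$$
is a unitary involution of $L^2(0,\infty)$, and it exchanges $\mathrm{poi}(\cdot,j)$ and $e^{-s}\mathcal L_j(s)$ [14]. With $Q_u=\sum_ju_j\mathcal L_j$, we get
$$f_u=\mathcal H(e^{-s}Q_u),\qquad e^{-s}Q_u=\mathcal Hf_u,\qquad \|u\|^2=\int_0^\infty Q_u^2e^{-s}ds.\tag{2}$$
Consequently,
$$\int_0^\infty\Big(\frac{v_u}m+f_u^2\Big)d\lambda=\int_0^\infty Q_u(s)^2\Big(\frac{e^{-s}}m+e^{-2s}\Big)ds .$$
If $s$ is measured in units of $\log m$, the last weight is within a factor of two of $m^{-2V(s)}$, where
$$V(s)=\min\{s,\ (1+s)/2\}.$$
We will see that the equilibrium measure in the external field $V$ determines the frequencies available to the bias $f_u$, and that this bandwidth determines the risk.

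### A. Localizing problem (1)

For $a>0$, the Marchenko–Pastur density $\pi^{-1}\sqrt{(2a-s)/s}$ on $(0,2a)$ has mass $a$ and Cauchy transform $1-\sqrt{1-2a/z}$. Let $W_a(z)$ be the integral of $\log|1-z/s|$ against this density. Then $W_a(x)=x$ on $[0,2a]$, and
$$W_a(x)=x-\int_{2a}^x\sqrt{1-2a/s}\,ds\qquad(x\ge2a).\tag{3}$$

**Theorem 3.1.** Let $A_1,A_2$ be polynomials of degree at most $L$, and let $g(\lambda)=e^{-\lambda}|A_1(\lambda)|+e^{-2\lambda}|A_2(\lambda)|^2$. For all $\lambda_0,x\ge0$,
$$g(\lambda_0+x)\le \min\{1,e^{-(x-3L)/2}\}\max_{[\lambda_0,\lambda_0+2L]}g .$$
In particular, the supremum in (1) is attained on $[\mu,\mu+2L]$, and $\int_0^\infty g\le(3L+2)\max_{[0,2L]}g$.

*Proof.* By translation, take $\lambda_0=0$. The function $|A_1|e^{-W_L}+|A_2|^2e^{-2W_L}$ is continuous and bounded on $\mathbb C$. It is subharmonic off $[0,2L]$ and equals $g$ on $[0,2L]$, so it is everywhere at most $\max_{[0,2L]}g$. By (3), $x-W_L(x)\ge\max\{0,(x-3L)/2\}$, and the claim follows. ∎

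**Remark 3.1.** For $L=\lfloor0.558\log k\rfloor$, the interval obtained in [1] is $[\mu,6.5L]$. The constant $2$ in Theorem 3.1 is best possible: by Theorem B.1 below, functions $e^{-Ls}q(s)$ with $\deg q\le L$ approximate a bump placed anywhere in $(0,2)$. The value $\pi/2$ suggested in [1] for the unregularized problem belongs to the weight $e^{-|x|}$ on the whole line.

### B. The exact exponent

Put $c_*=1/\log9$, and let $\alpha(c)=2c$ for $c\le c_*$. For larger $c$ we use a parameter $T>0$ and the functions
$$Z(y)=\lim_{J\to\infty}\sum_{|j|\le J}\coth(y+jT),\qquad \wp=-Z',\qquad \psi(x)=\sum_{j\in\mathbb Z}\frac1{\cosh^2(x+jT)}.$$
Up to an additive constant, $\wp$ is the Weierstrass function with periods $T$ and $i\pi$. On $(0,T/2]$ the function $Z$ decreases from $\infty$ to $1$. Let $y_0$ be the point of this interval where $Z(y_0)=2$, and define
$$\frac1B=\int_0^{T/2}\frac{\psi(x)\,dx}{\wp(y_0)+\psi(x)},\qquad c_T=\frac{B\,\wp(y_0)}{2|\wp'(y_0)|},\qquad \alpha_T=\frac B{\wp(y_0)+\psi(0)}.\tag{4}$$

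**Proposition 3.2.** The map $T\mapsto c_T$ is a decreasing bijection of $(0,\infty)$ onto $(c_*,\infty)$, so we may define $\alpha(c_T)=\alpha_T$. For every $c>0$, we have $\alpha(c)<1$. Moreover, there is a compactly supported positive measure $\nu$ on $[0,\infty)$, of mass $c$, whose potential $U(z)=\int\log|1-z/s|\,d\nu(s)$ is continuous on $\mathbb C$ and which satisfies:

(a) $U\le V$ on $[0,\infty)$, with equality on the support of $\nu$;

(b) $U$ is concave on $[0,\infty)$, and there $U(s)=s$ exactly when $s\le\alpha(c)$;

(c) $\nu$ has a continuous positive density on $(0,\alpha(c))$.

The proof is in Appendix A. Our main result, proved in Appendix B, is stated in terms of
$$\kappa(c)=4\sqrt{\alpha(c)}.$$

**Theorem 3.3.** Fix $c>0$. Let $k\to\infty$, $L/\log k\to c$ and $k/\log k\ll n\ll k\log k$. Then $R_L^*(k,n)$, the worst-case risk of the RWC estimator over $D_k$, and the value $t(k)$ of its program are all of the form
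$$\exp\Big(-(\kappa(c)+o(1))\sqrt{\frac{n\log k}k}\Big).$$

**Proposition 3.4.** The function $\kappa$ is continuous and strictly increasing. It equals $4\sqrt{2c}$ for $c\le c_*$ and is strictly smaller than $4\sqrt{2c}$ for $c>c_*$. As $c\to\infty$,
$$4-\kappa(c)\sim16\,e^{-2-2\pi\sqrt c}.$$

The proof is in Appendix C. Since $R^*\le R_L^*$ for every $L$, it follows that $R^*(k,n)\le\exp(-(4-o(1))\sqrt{n\log k/k})$. No estimator censored at $O(\log k)$ achieves this bound.

### C. Adaptivity of the RWC-S estimator

**Theorem 3.5.** Fix $c>0$ and $\theta\in(0,1]$. Let $k\to\infty$, $L/\log k\to c$ and $k(\log\log k)^2/\log k\ll n\ll k\log k$. Then
$$R_L^*(k,n;k^\theta)=\exp\Big(-\big(\sqrt\theta\,\kappa(c/\theta)+o(1)\big)\sqrt{\frac{n\log k}k}\Big).$$
The RWC-S estimator, which does not use $\theta$, attains this exponent.

The proof is in Appendix D.

## IV. Numerical values

The entries below are rounded evaluations of the formula for $\kappa$. The proofs do not use them.

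| $c$ | $0.3$ | $c_*\approx0.455$ | $0.558$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $\kappa(c)$ | $3.098$ | $3.816$ | $3.918$ | $3.990$ | $3.9994$ |

For example, $T=2.25$ gives $y_0\approx0.5303$, $B\approx4.300$, $c_T\approx0.5579$ and $\alpha_T\approx0.9594$.

The exponent $3.16$ of the Wu–Yang estimator cannot be raised by a better analysis. Under Poisson sampling, its normalized bias at the uniform distribution has modulus $e^{-\mu}/T_L\big(\frac{r+\mu}{r-\mu}\big)$, where $r=0.5\log k$ and $T_L$ is the Chebyshev polynomial. The square of this bias already has exponent $4\cdot0.558/\sqrt{0.5}\approx3.16$.

At equal risk, the sample size scales as the inverse square of the exponent. Thus RWC asymptotically needs about 35% fewer samples than the Wu–Yang estimator with the same cutoff. Increasing $c$ saves about 4% more. These comparisons concern the exact minimizer of (1), as $k\to\infty$ in the range of Theorem 3.3.

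## Appendix A. Proof of Proposition 3.2

For $c\le c_*$, take the Marchenko–Pastur measure of mass $c$, so that $U=W_c$. By (3), the maximum of $W_c(s)-s/2$ on $[0,\infty)$ occurs at $s=8c/3$ and equals $c\log3\le1/2$. Properties (a)–(c) follow, and $2c\le1/\log3<1$.

### A. The measure with two intervals

Fix $T$. The function $Z$ is odd and $i\pi$-periodic, and $Z(y+T)=Z(y)+2$. Consider the rectangle $0<\Re y<T/2$, $0<\Im y<\pi/2$. On its horizontal sides $Z$ is real. On the left side $\Re Z=0$, and on the right side $\Re Z=1$. On the top side, $\wp(x+i\pi/2)=-\psi(x)$.

It is classical that $\wp$ maps this rectangle conformally onto the lower half-plane. Its boundary values decrease from $+\infty$ to $-\infty$ along
$$0\to T/2\to T/2+i\pi/2\to i\pi/2\to0.$$
Hence
$$s(y)=\frac B{\wp(y_0)-\wp(y)}$$
also maps the rectangle onto the lower half-plane. The left, top and right sides go to $[0,\alpha]$, $[\alpha,s_1]$ and $[s_1,s_2]$ respectively, where $\alpha=\alpha_T<s_1<s_2$. Put $\Sigma=[0,\alpha]\cup[s_1,s_2]$ and define
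$$G(s(y))=1-Z(y)/2.$$
By reflection, $G$ is analytic off $\Sigma$. It has continuous boundary values except at $0$, where it is $O(|s|^{-1/2})$. Expanding at $y_0$ gives $G(s)\sim c_T/s$ at infinity. By Cauchy's formula, $G$ is the Cauchy transform of a real measure $\nu$ on $\Sigma$, with mass $c_T$ and density $-\Im Z/(2\pi)$.

To check that this density is positive, note that the upward derivative of $\Im Z$ on a vertical side is $-\wp$. On the left side this derivative is positive, and $\Im Z$ vanishes at the top. On the right side the derivative is strictly increasing, and $\Im Z$ vanishes at both ends. In both cases $\Im Z<0$ between the corners, which proves positivity and (c). The density lies in $L^{3/2}$, so $U$ is continuous.

On $(0,\infty)$ we have $U'=\Re G$. This equals $1$ on $(0,\alpha]$, decreases strictly to $1/2$ on $[\alpha,s_1]$, equals $1/2$ on $[s_1,s_2]$, and then decreases to $0$. Since $U(0)=0$, property (b) follows. Integration by parts and (4) give
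$$U(s_1)-\frac{s_1}2=-\int_\alpha^{s_1}s\,dG(s)=\frac B2\int_0^{T/2}\frac{\psi(x)\,dx}{\wp(y_0)+\psi(x)}=\frac12 .$$
Thus $U(s)=s$ on $[0,\alpha]$ and $U(s)=(1+s)/2$ on $[s_1,s_2]$. By concavity, $U$ lies below both lines, which proves (a). As $U'>1/2$ on $(\alpha,s_1)$, we also get $\alpha=U(\alpha)<(1+\alpha)/2$, so $\alpha<1$.

### B. The range of the parameter

As $T\to\infty$, we have $Z\to\coth$ and $\psi\to\cosh^{-2}$ locally uniformly, and $\psi(x)=O(e^{-2x})$ on $[0,T/2]$. Therefore $y_0\to\frac12\log3$, $\wp(y_0)\to3$, $\wp'(y_0)\to-12$ and $1/B\to\frac14\log3$. Hence
$$c_T\to c_*,\qquad \alpha_T\to2c_*.\tag{5}$$

For $T\to0$, put $\omega=\pi/T$ and $q=e^{-\pi\omega}$. The standard Fourier expansions are
$$Z(y)=\frac{2\omega y}\pi+\omega\cot\omega y+4\omega\sum_{j\ge1}\frac{q^{2j}\sin2j\omega y}{1-q^{2j}},\qquad \psi(x)=\frac{2\omega}\pi+8\omega^2\sum_{j\ge1}\frac{jq^j\cos2j\omega x}{1-q^{2j}}.$$
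Write $\simeq$ for equality up to $\omega^{O(1)}q^2$, and let $X=\omega\cot\omega y_0$. The equation $Z(y_0)=2$ becomes $X\simeq1+\frac2\pi\arctan(X/\omega)$, so $X=1+\frac2{\pi\omega}+O(\omega^{-2})$. Furthermore,
$$\wp(y_0)\simeq\omega^2+X^2-\frac{2\omega}\pi,\qquad|\wp'(y_0)|\simeq2X(\omega^2+X^2),\qquad B\simeq\omega^2+X^2.$$
The last relation holds because the term of first order in $q$ integrates to zero in (4). We obtain
$$4c_T=\omega^2-\frac{4\omega}\pi+O(1),\qquad\frac1{\alpha_T}=1+(8+o(1))q.\tag{6}$$
In particular, $c_T\to\infty$.

Property (a) characterizes $\nu/c$ as the unique equilibrium measure for the weight $e^{-V/c}$ [11, Ch. I]. So $c_T$ determines the four points $0,\alpha,s_1,s_2$. These determine the conformal modulus of the rectangle, and hence $T$. The continuous map $T\mapsto c_T$ is therefore injective, and the two limits complete the proof. ∎

## Appendix B. Proof of Theorem 3.3

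The three lemmas below are stated for general $m$, so that Appendix D can reuse them. Put $\ell=\log m$ and $\rho=\sqrt{\mu\ell}$, and assume
$$m\to\infty,\qquad L/\ell\to c,\qquad\rho\to\infty,\qquad\rho=o(\ell).$$
Then $\mu=o(\rho)$, and eventually $\mu\ge1/\ell$. Write $\alpha=\alpha(c)$.

Stirling's formula gives
$$\mathrm{poi}(\max\{j,\mu\},j)\ge e^{-\mu-1}/\sqrt{L+1}\qquad(0\le j\le L+1).\tag{7}$$
We also use the total variation bound [15]
$$\mathrm{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p,\tag{8}$$
and the following approximation theorem.

**Theorem B.1** (Totik [12, §4]; see also [11, Ch. VI]). Let $w$ be positive and continuous on $[0,\infty)$, with $sw(s)\to0$ at infinity. Suppose that its equilibrium measure has a continuous positive density on an open interval $I$. For every continuous $\phi$ with compact support in $I$, there are polynomials $q_d$ of degree at most $d$ such that $w^dq_d\to\phi$ uniformly on $[0,\infty)$.

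### A. Upper bound for the program

**Lemma B.2.** $t(m)\le\exp(-(4\sqrt\alpha-o(1))\rho)$.

*Proof.* We first build a bias function with a fixed attenuation, and then raise it to a power.

Fix $\beta\in(0,\alpha)$. Consider the Kaiser–Bessel window $\phi_0(s)=I_0(2A\sqrt{\alpha-s})\mathbf 1_{[0,\alpha]}(s)$. Integrating power series gives Sonine's identity
$$\mathcal H\phi_0(\lambda)=\sum_{j\ge0}\frac{(A^2-\lambda)^j\alpha^{j+1}}{j!\,(j+1)!}=\int_0^\alpha J_0\big(2\sqrt{(\lambda-A^2)s}\big)ds .$$
For $\lambda\ge A^2$ this has modulus at most $\alpha$. At $\lambda=0$ it equals $e^{(2\sqrt\alpha+o(1))A}$ as $A\to\infty$. Fix a large $A$, approximate $\phi_0$ in $L^1$, and normalize. This gives a continuous $\phi$ with compact support in $(0,\alpha)$ such that
$$\mathcal H\phi(0)=1,\qquad|\mathcal H\phi(\lambda)|\le\tfrac12e^{-2A\sqrt\beta}\quad(\lambda\ge A^2).$$

By Proposition 3.2, Theorem B.1 applies to $w=e^{-V/c}$ and $I=(0,\alpha)$. With $\gamma=d/c$, we get $e^{-\gamma V}q_d\to\phi$ uniformly. Since $\alpha<1$ and $e^{-\gamma(s-V(s))}=\min\{1,e^{-\gamma(s-1)/2}\}$, it follows that $e^{-\gamma s}q_d(s)\to\phi$ in $L^1$.

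Define $u\in\mathbb R^{d+1}$ by $Q_u(s)=q_d(s/\gamma)/\gamma$. By (2), $f_u(\lambda)=\mathcal H\phi(\gamma\lambda)+o(1)$ uniformly in $\lambda\ge0$. Also $Q_u^2e^{-s}=O(e^\gamma/\gamma^2)$ uniformly. Applying Theorem 3.1 to $e^{-2\lambda}Q_u(2\lambda)^2$ and using (2) gives $\|u\|^2=O(e^\gamma/\gamma)$. After division by $f_u(0)$, we have for all large $d$
$$f_u(0)=1,\qquad\|u\|^2\le e^\gamma,\qquad|f_u(\lambda)|\le e^{-2A\sqrt\beta}\quad(\lambda\ge A^2/\gamma).\tag{9}$$

Fix $\delta\in(0,1)$, and take $r=\lfloor(1-\delta)\rho/A\rfloor$ and $d=\lfloor(1-\delta)c\ell/r\rfloor$. Then $d\to\infty$, and eventually
$$rd\le L,\qquad r\gamma\le(1-\delta)\ell,\qquad\mu/r\ge A^2/\gamma.$$
We have $-f_u(\lambda/r)^r=f_{u'}(\lambda)$, where
$$u'_j=-\sum_{j_1+\dots+j_r=j}\frac{j!\,r^{-j}}{j_1!\cdots j_r!}\,u_{j_1}\cdots u_{j_r}.$$
This vector is feasible in (1). The multinomial weights sum to one, so $v_{u'}\le\max_j|u'_j|^2\le e^{r\gamma}\le m^{1-\delta}$. By (9),
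$$t(m)\le m^{-\delta}+e^{-4rA\sqrt\beta}.$$
The first term is negligible because $\rho=o(\ell)$. Let $\delta\downarrow0$ and $\beta\uparrow\alpha$. ∎

### B. Lower bound for the bias

The next lemma allows an additive constant $b$ and a weight $\mu/\lambda$. In the dual problem they will control the total mass and the mean of the priors.

**Lemma B.3.** Let $u\in\mathbb R^{L+1}$ and $b\in\mathbb R$ satisfy $f_u(0)+b=1$ and $\|u\|\le m^{1/2+o(1)}$. Then
$$\epsilon:=\sup_{\lambda\ge\mu}\frac\mu\lambda|f_u(\lambda)+b|\ge\exp(-(2\sqrt\alpha+o(1))\rho).$$

*Proof.* We may assume $\epsilon\le1$. Put $M=\max_{[0,\mu]}|f_u+b|\ge1$, so that $|f_u+b|\le4LM/\mu$ on $[0,4L]$. By Theorem 3.1, the supremum $\|f_u\|_\infty$ over $[0,\infty)$ is attained on $[0,2L]$, and $|f_u(4L)|\le\frac12\|f_u\|_\infty$. Thus
$$\|f_u\|_\infty\le4LM/\mu+|b|,\qquad|b|\le4LM/\mu+\tfrac12\|f_u\|_\infty.$$
Hence $\|f_u\|_\infty\le16LM/\mu$, and Theorem 3.1 gives $\int_0^\infty|f_u|\le Me^{o(\ell)}$.

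We now have two bounds on $Q_u$. By (2), $|Q_u(s)|\le Me^{s+o(\ell)}$. From $|\mathcal L_j(s)|\le e^{s/2}$ we get $|Q_u(s)|\le e^{(s+\ell)/2+o(\ell)}$. Together they give
$$|Q_u(\ell s)|\le Me^{\ell V(s)+o(\ell)}\qquad(s\ge0).$$
The function $\log|Q_u(\ell z)|-(L/c)U(z)$ is subharmonic off the support of $\nu$ and bounded above at infinity. On that support it is at most $\log M+o(\ell)$, by Proposition 3.2(a). The maximum principle extends this bound to all $z$.

Fix $\beta>\alpha$. By Proposition 3.2(b), there is $\eta_0>0$ with $U(s)\le(1-\eta_0)s$ for $s\ge\beta$. So for some $\eta>0$ and all large $m$,
$$\int_{\beta\ell}^\infty e^{-s}|Q_u(s)|\,ds\le Me^{-\eta\ell}=:\Delta.$$
Define the entire function
$$F(z)=b+\int_0^{\beta\ell}J_0(2z\sqrt s)\,e^{-s}Q_u(s)\,ds.$$
By (2), $|F(x)-f_u(x^2)-b|\le\Delta$ for real $x$.

Put $\tau=2\sqrt{\beta\ell}+2/\sqrt\mu$. On the plane slit along the real rays $|x|\ge\sqrt\mu$, consider
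$$F(z)\Big(\frac{\sin(z/\sqrt\mu)}{z/\sqrt\mu}\Big)^2e^{-\tau\sqrt{\mu-z^2}}.$$
This analytic function is bounded, because $|J_0(z)|$ and $|\sin z/z|$ are at most $e^{|\Im z|}$, while $\Re\sqrt{\mu-z^2}\ge|\Im z|$. Its modulus is at most $\epsilon+\Delta$ on the slits, and hence everywhere by the Phragmén–Lindelöf principle. Evaluating on $[-\sqrt\mu,\sqrt\mu]$, where the squared factor exceeds $1/2$, gives
$$M\le\Delta+2e^{2\sqrt\beta\rho+2}(\epsilon+\Delta).$$
Since $\rho=o(\ell)$, the terms containing $\Delta$ are $o(M)$. Hence $\epsilon\ge\frac14e^{-2\sqrt\beta\rho-2}$ eventually. Let $\beta\downarrow\alpha$. ∎

### C. Lower bound for all censored estimators

**Lemma B.4.** If $m\le k$, then $R_L^*(k,n;m)\ge\exp(-(4\sqrt\alpha+o(1))\rho)$.

*Proof.* Fix $\beta>\alpha$, and put $\epsilon=e^{-2\sqrt\beta\rho}$ and $\zeta=m^{-1/2}e^{-\mu-\sqrt\ell}$.

*Duality.* Let $\mathbf p(\lambda)=(\mathrm{poi}(\lambda,0),\dots,\mathrm{poi}(\lambda,L),1)$, and let $K$ be the convex hull of $\{\pm(\mu/\lambda)\mathbf p(\lambda):\lambda\ge\mu\}$. We claim that the distance from $\epsilon\mathbf p(0)$ to $K$ is eventually less than $\zeta$. Otherwise, along a subsequence, separation gives unit vectors $\mathbf e$ with
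$$\epsilon\langle\mathbf e,\mathbf p(0)\rangle\ge\zeta+\sup_{\lambda\ge\mu}\frac\mu\lambda|\langle\mathbf e,\mathbf p(\lambda)\rangle|.$$
The vector $(u,b)=\mathbf e/\langle\mathbf e,\mathbf p(0)\rangle$ then has norm at most $\epsilon/\zeta=m^{1/2+o(1)}$ and weighted bias at most $\epsilon$. This contradicts Lemma B.3.

So there is a finitely supported signed measure $\sigma=\sigma_+-\sigma_-$ on $[\mu,\infty)$ with
$$\int\lambda\,d|\sigma|\le\mu,\qquad\Big\|\int\mathbf p\,d\sigma-\epsilon\mathbf p(0)\Big\|\le\zeta.\tag{10}$$
By the last coordinate, its total mass $\epsilon'$ satisfies $|\epsilon'-\epsilon|\le\zeta=o(\epsilon)$.

*Priors.* Define
$$\xi=\frac{\mu}{2(L+2)^2}\sum_{j=0}^{L+1}\delta_{\max\{j,\mu\}}.$$
The measures $\frac12\sigma_\pm+\xi$ have mass at most $1$ and first moment at most $\mu$. Complete them to probability measures $\pi_\pm$ by adding mass at $0$. Then $\pi_+-\pi_-=\frac12(\sigma-\epsilon'\delta_0)$.

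Compare the two laws of $\min\{\mathrm{Poi}(\lambda),L+1\}$ with $\lambda\sim\pi_\pm$. By (10), the probabilities of each outcome differ by at most $(L+1)\zeta$. By (7), each probability is at least $e^{-\mu}\ell^{-O(1)}$. Their $\chi^2$-divergence is therefore $o(1/m)$, so products of at most $m$ copies have total variation distance $o(1)$.

*Distributions in $D_k$.* Put $m'=\lfloor m/20\rfloor$, and draw $\lambda_1,\dots,\lambda_{m'}$ independently from $\pi_\pm$. The sum $\Lambda=\sum_i\lambda_i/n$ has mean at most $1/20$. If $\Lambda\le1/2$, set $p_i=\lambda_i/n$ and give mass $1-\Lambda$ to one extra symbol. Otherwise, which happens with probability at most $1/10$, give all the mass to the extra symbol. In both cases $P\in D_k$ and $S\le m$.

The extra symbol has count above $L$ with probability $1-o(1)$. When $\Lambda\le1/2$, the remaining counts are within total variation $\Lambda$ of independent $\mathrm{Poi}(\lambda_i)$ counts, by (8) applied to their sum. The laws of the censored data under the two priors are thus within total variation
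$$2\big(\tfrac1{10}+\tfrac1{20}\big)+o(1)=\tfrac3{10}+o(1).$$

Let $S_\pm=1+m'\pi_\pm((0,\infty))$, so that $S_+-S_-=m'\epsilon'/2$. Since $m\epsilon\gg\sqrt m$, Chebyshev's inequality shows that under each prior $S=S_\pm+o(m\epsilon)$ with probability at least $9/10-o(1)$.

Given a censored estimator, test between the priors by choosing the nearer of $S_\pm$. The two error probabilities sum to at least $7/10-o(1)$. Under one of the priors, therefore, $|\hat S-S|\ge m'\epsilon/5$ with probability at least $1/4-o(1)$. The risk is at least a constant times $\epsilon^2$. Let $\beta\downarrow\alpha$. ∎

### D. The risk of RWC at a fixed sample size

Let $u$ minimize (1) for any $m\ge1$. By (7) and (8),
$$\|u\|^2\le(L+1)^{3/2}e^{\mu+1}m\,t(m),\qquad|\mathbb E\hat S_u-S|\le S\sqrt{t(m)}+2\|u\|.\tag{11}$$
The Efron–Stein inequality, applied by deleting one sample, gives
$$\mathrm{var}\,\hat S_u\le\sum_i\mathbb E\big[N_i(u_{N_i}-u_{N_i-1})^2\big].$$
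Only counts up to $L+1\le n/2$ contribute. For $j\le n/2$, the ratio of the $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ probabilities at $j$ is $\mathrm{poi}(n-np,n-j)/\mathrm{poi}(n,n)$, which is at most $2$ by Stirling's formula. For $N\sim\mathrm{Poi}(\lambda)$,
$$\mathbb E[Nu_{N-1}^2]=\lambda v_u(\lambda),\qquad\mathbb E[Nu_N^2]\le e\lambda v_u(\lambda+1),$$
where the inequality uses $j\lambda^{j-1}\le(\lambda+1)^j$. Summing over symbols gives $\mathrm{var}\,\hat S_u\le4(1+e)\,n\,m\,t(m)$.

Now take $m=k$. Together with (11), this shows that for large $k$,
$$R_L^*(k,n)\le\sup_{P\in D_k}\mathbb E\Big(\frac{\hat S_u-S}k\Big)^2\le(2+15\mu)\,t(k).$$
Since $\mu=o(\rho)$, Lemmas B.2 and B.4 complete the proof. ∎

## Appendix C. Proof of Proposition 3.4

Continuity follows from Proposition 3.2 and (5). The risk $R_L^*$ is nonincreasing in $L$, so $\kappa$ is nondecreasing by Theorem 3.3. The function $T\mapsto\alpha_T$ is real analytic, and it is nonconstant by (5) and (6). It is therefore constant on no interval, so $\kappa$ is strictly increasing.

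For $c>c_*$, use the notation of Appendix A and consider $(1-G(z))\sqrt{z/(z-\alpha)}$. Both factors change sign across $(0,\alpha)$, and the singularities at $0$ and $\alpha$ are removable. Cauchy's formula gives
$$(1-G(z))\sqrt{\frac z{z-\alpha}}=1-\int_{s_1}^{s_2}\sqrt{\frac s{s-\alpha}}\,\frac{d\nu(s)}{z-s}.$$
Comparing coefficients of $1/z$ yields $\alpha/2-c<0$, that is, $\kappa(c)<4\sqrt{2c}$.

Finally, (6) gives $\omega=2\sqrt c+2/\pi+o(1)$ and $4-\kappa(c)\sim16e^{-\pi\omega}$ as $c\to\infty$. ∎

## Appendix D. Proof of Theorem 3.5

Put $m=k^\theta$ and use the notation of Appendix B, with $c/\theta$ in place of $c$. The lower bound is Lemma B.4. The assumption on $n$ gives $\log L=o(\rho)$.

For $0\le j\le L$, let $h_j$ be the number of symbols in the support that have count $j$. Then
$$\hat S_u-S=\langle u,\mathbb Eh\rangle+\langle u,h-\mathbb Eh\rangle.$$
The bounds (11) are deterministic statements about $\|u\|$ and $\langle u,\mathbb Eh\rangle$, valid for every value of the regularization parameter. We may therefore apply them at the random value $\hat S_{\rm c}\in[1,S]$. By Cauchy–Schwarz, the RWC-S estimator satisfies
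$$(\hat S-S)^2\le e^{o(\rho)}\,t(\hat S_{\rm c})\big(S^2+S\|h-\mathbb Eh\|^2\big).\tag{12}$$

Deleting one sample changes $h$ by a vector of squared norm at most $2$, and at most $(L+1)S$ of the deletions change it at all. The Efron–Stein inequality thus gives $\mathbb E\|h-\mathbb Eh\|^2\le2(L+1)S$. Also, $t$ is nonincreasing, and the choice $u=(-1,0,\dots,0)$ shows that $t\le2$ on $[1,\infty)$.

Fix $\delta\in(0,1/2)$. If $S\le m^{1-\delta}$, then (12) bounds the normalized risk by $m^{-2\delta+o(1)}$.

If $m^{1-\delta}<S\le m$, then eventually $\mathbb E\hat S_{\rm c}\ge S(1-e^{-\mu})\ge2m^{1-2\delta}$. Occupancy indicators are negatively associated, so the Chernoff bound applies [16]:
$$\mathbb P\big(\hat S_{\rm c}<m^{1-2\delta}\big)\le\exp(-m^{1-2\delta}/4).$$
The right side of (12) never exceeds $m^{3+o(1)}$, so this event contributes negligibly.

Combining the two cases,
$$\sup_{P\in D_k,\ S\le m}\mathbb E\Big(\frac{\hat S-S}m\Big)^2\le e^{o(\rho)}\,t(m^{1-2\delta})+m^{-2\delta+o(1)}.$$
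Apply Lemma B.2 with $m^{1-2\delta}$ in place of $m$. Letting $\delta\downarrow0$ and using the continuity of $\kappa$ gives the bound $\exp(-(\kappa(c/\theta)-o(1))\rho)$, where $\rho=\sqrt{\theta n\log k/k}$. ∎
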